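# The Size of the Characteristic Set in Constrained Image Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual space search of Lim, Jung and Kohli solves a constrained segmentation problem exactly for one constraint instance per facet of the Lagrangian dual. This paper asks how many facets a square image with $n$ pixels can produce under a Potts energy with one uniform smoothness weight. Consider any fixed family of moment constraints that contains the size and a first moment and is closed under lowering exponents, with or without the boundary length. We show that the number of possible constraint instances, a trivial upper bound, is attained up to a factor $n^{o(1)}$ when the intensities and the smoothness weight have $O(\log n)$ bits. The worst case is thus $n^{4-o(1)}$ for size and mass center, and $n^{10-o(1)}$ when all second moments are added. Without the smoothness term, these counts are $O(n^3)$ and $O(n^6)$. For the size and boundary constraints alone, with intensities in $\{0,\dots,q\}$, we show that the worst case is $\Theta(n^{3/2}\min\{q,n\}^{1/2})$ for every $q\ge1$.

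## 1 Introduction

Statistics such as the size, mass center, covariance and boundary length of an object are useful priors in image segmentation [9]. Lim, Jung and Kohli [10] enforce them by searching the space of Lagrange multipliers. Their algorithm lists the *characteristic set* $\chi_g$, which corresponds to the facets of the dual function $g$. Each facet gives an exact solution for a different constraint instance, and each costs at least one oracle call. The size of $\chi_g$ therefore measures both what the method delivers and what it costs.

The polynomial bound known for $|\chi_g|$ simply counts the values that the constraints can take [11]. It uses neither submodularity nor the pixel grid, and there is reason to suspect that it is loose. For example, size and mass center can take up to order $n^4$ values. Without a smoothness term, however, the facets are the cells of an arrangement of $n$ planes in $\mathbb R^3$, so there are $O(n^3)$ of them. One might expect a smoothness term, which makes pixels move together, to lower this number.

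In this paper, we show that smoothness can raise the number almost to the counting bound. Theorem 1 treats moments of any fixed order, and gives the following for the constraints of [10].

| Constraints | Without smoothness term | Worst case with smoothness term |
|---|---|---|
| size, mass center | $O(n^3)$ | $n^{4-o(1)}$ |
| and covariance | $O(n^4)$ | $n^{6-o(1)}$ |
| and both variances | $O(n^6)$ | $n^{10-o(1)}$ |
| and boundary length | | $n^{11-o(1)}$ |

The last column is also the worst-case query complexity of the search. The lower bounds are attained along a single line segment in the dual space.

These images use $O(\log n)$ bits per pixel, and this order is necessary. Theorem 2 gives the exact dependence on the number of grey levels for size and boundary length, the constraints in the experiment of [10]. For binary or 8-bit images, the worst case is $\Theta(n^{3/2})$ facets, out of $\Theta(n^2)$ possible instances.

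**Related work** With the size constraint alone, the minimizers are nested and there are at most $n+1$ facets [6]. Parametric minimum cut has exponentially many solutions on general graphs [5], even with two monotone parameters [1]. For parametric shortest paths, Carstensen [5] and Mulmuley and Shah [12] obtained $n^{\Omega(\log n)}$ pieces. In all of these examples, the coefficients of the parameters are chosen freely and are very large. Here they are dictated by the pixel coordinates, and we know of no earlier lower bound above order $n^m$ for $m$ moment constraints.

The closest construction to ours is that of Gajjar and Radhakrishnan [7], who obtained $n^{\Omega(\log n)}$ pieces on planar graphs with coefficients of $O(\log^3n)$ bits. Section 3.1 uses the idea of [5, 12, 7] that copies of a coarse stage pass an approximation of the parameter to a finer stage. We need a version that wastes almost no slopes, with $W^{1-o(1)}$ pieces from integer slopes of size $W$. It also lowers the bit length in their theorem to the optimal $O(\log^2n)$.

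Upper bounds for parametric problems with integer data go back to [5]; see [16] for several parameters. Ours for few grey levels uses the theorem of Andrews [2], as Pachter and Sturmfels [13] did for graphical models. That theorem is sharp for general lattice polytopes [3]. Section 4 shows that it is sharp for the polytopes of images under size and boundary constraints, following Jarník's idea [8] of using many short primitive vectors once each.

## 2 Setup

Let $(V,E)$ be the $N\times N$ grid with four-neighbour adjacency, and let $n=N^2$. A pixel has integer coordinates $(h,v)$, where $0\le v<N$ and $h=0$ is a central column. An *image* is a vector $I\in\{0,\dots,q\}^V$ with $q\ge1$. For $x\in\{0,1\}^V$, we consider the energy
$$f(x)=\sum_{i\in V}(q-2I_i)x_i+\beta\operatorname{per}(x),\qquad \operatorname{per}(x)=\sum_{(i,j)\in E}|x_i-x_j|,\tag{1}$$
where $\beta\in\{0,\dots,q\}$. The experiment in [10] has $q=255$ and $\beta=65$.

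**Definition 1 (Constraint family).** *Let $\mathcal M$ be a finite nonempty set of monomials in $h,v$ that is closed under taking divisors. The constraint vector $H(x)\in\mathbb Z^m$ consists of the moments $\sum_ip(h_i,v_i)x_i$ for $p\in\mathcal M$, and optionally $\operatorname{per}(x)$. Let $C=\prod_{p\in\mathcal M}N^{2+\deg p}$, multiplied by $N^2$ if $\operatorname{per}(x)$ is included.*

Fixing the size and mass center amounts to fixing the moments for $\mathcal M=\{1,h,v\}$. The covariance adds $hv$, and the variances add $h^2$ and $v^2$. The family is fixed throughout, and implied constants may depend on it.

The constraint instance only adds a linear term to the dual, so we omit it and write
$$L(x,\lambda)=f(x)+\lambda^TH(x),\qquad g(\lambda)=\min_xL(x,\lambda).$$
The search region $S$ is the box $[-M,M]^m$, with the multiplier of $\operatorname{per}(x)$ restricted to be at least $-\beta$ so that $L$ is submodular. As in [10], $M$ is taken large enough.

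We write $|\chi_g|$ for the number of facets, or linear pieces, of $g$ over $S$. Thus labelings with the same plane count once, and planes that touch $g$ only in a lower-dimensional face do not count. A minimizer $x$ of $L(\cdot,\lambda)$ minimizes $f$ among the labelings with constraint vector $H(x)$ [10, Lemma 1]. Hence different facets solve different instances.

Let $\mathcal V_g$ be the vertex set of $\{(\lambda,z):\lambda\in S,\ z\le g(\lambda)\}$. The query complexity of dual space search is $|\mathcal V_g|+|\chi_g|$ [10, Theorem 2].

**Lemma 1.** *For every energy (1), $|\mathcal V_g|+|\chi_g|=O(C)$ and $|\chi_g|=O\big((qnC)^{m/(m+2)}\big)$.*

*Proof.* The vectors $H(x)$ lie in a box with $O(C)$ lattice points. Different facets have different gradients, so $|\chi_g|=O(C)$.

Consider a vertex whose $\lambda$ lies in the relative interior of a $k$-dimensional face $F$ of $S$, with $k\ge1$. The superdifferential of $g|_F$ at $\lambda$ is a $k$-dimensional lattice polytope, so its volume is at least $1/k!$. For a fixed $F$, these polytopes have disjoint interiors and lie in a coordinate projection of the box. Hence $|\mathcal V_g|=O(C)$.

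Each facet also gives a different vertex of $\operatorname{conv}\{(H(x),f(x))\}$. The Minkowski sum of this polytope and a unit cube has at least as many vertices, and has volume $O(qnC)$. By [2], a $d$-dimensional lattice polytope of volume $\Delta$ has $O(\Delta^{(d-1)/(d+1)})$ vertices. Take $d=m+1$. ∎

Since $C\ge n^m$, the lemma gives $|\chi_g|/C=O((q/n)^{m/(m+2)})$. So $|\chi_g|=C^{1-o(1)}$ requires $q\ge n^{1-o(1)}$.

## 3 Our Construction

We first build a small planar problem with one parameter and very many solutions. We then replace each of its cells by a large region of pixels, shaped so that its moments encode the slope of the cell exactly. Finally, we choose an image that makes the regions behave like the cells.

### 3.1 A Planar Problem with Small Slopes

**Definition 2 (Staircase).** *A staircase is a set $Y$ of cells of $\{1,\dots,J\}^2$ that contains, with each cell $(i,j)$, the cells $(i+1,j)$ and $(i,j-1)$ whenever they exist.*

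**Lemma 2.** *Let $r,B$ be positive integers, $J=2^rB$ and $R=4J$. There are integers $a_c,s_c$ for each cell $c$, with $|a_c|\le R^{2r}$ and $|s_c|\le2R^{r-1}$, such that*
$$\min_{Y\text{ a staircase}}\ \sum_{c\in Y}(a_c+\tau s_c)\tag{2}$$
*has at least $(B+1)^r$ linear pieces on $0\le\tau\le R^r$.*

*Proof.* Let $T=2^r-1$. For $1\le t\le T$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. With $\rho_0=\rho_{2^r}=0$, define
$$\rho_t=R^{\,r-1-\nu(t)},\qquad \delta_t=\rho_t\big(\rho_{t-2^{\nu(t)}}-\rho_{t+2^{\nu(t)}}\big).$$
Both $t\pm2^{\nu(t)}$ are multiples of $2^{\nu(t)+1}$, so $|\delta_t|\le\rho_t^2/R$. For $d\in\{0,\dots,B\}^T$, let
$$Q_\tau(d)=\sum_{t=1}^T\Big(\rho_t^2d_t^2-2\tau\rho_td_t+2\delta_td_t\sum_{u<t}d_u\Big).$$

Fix digits $y_0,\dots,y_{r-1}\in\{0,\dots,B\}$, and let $\tau=\sum_iy_iR^{r-1-i}$. We claim that every minimizer $d$ of $Q_\tau$ has $d_t=y_{\nu(t)}$ for all $t$. We use induction on $i=\nu(t)$. The terms involving $d_t$ are
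$$\rho_t^2d_t^2-2d_t(\tau\rho_t-F),\qquad F=\sum_{u<t}\delta_td_u+\sum_{u>t}\delta_ud_u.\tag{3}$$

For $j<i$, the indices $u>t$ with $\nu(u)=j$ are $t+2^j,\ t+3\cdot2^j,\dots,2^r-2^j$. Their coefficients $\delta_u$ telescope to $R^{r-1-j}\rho_t$, and they all have $d_u=y_j$ by induction. Each other term of $F$ has absolute value at most $B\rho_t^2/R$. Therefore
$$\Big|F-\rho_t\sum_{j<i}y_jR^{r-1-j}\Big|\le\frac{TB}{R}\rho_t^2<\frac{\rho_t^2}{4}.$$
Also, $\tau-\sum_{j<i}y_jR^{r-1-j}=\rho_t(y_i+\epsilon)$ with $0\le\epsilon\le B/(R-1)<1/4$. So the real minimizer of (3) is at distance less than $1/2$ from $y_i$, which proves the claim.

At this minimizer, the slope of $Q_\tau$ in $\tau$ is $-2\sum_iy_i(2R)^{r-1-i}$, and it determines the digits. Hence $\min_dQ_\tau(d)$ has at least $(B+1)^r$ pieces on $[0,R^r]$.

Next consider lattice paths from $(0,0)$ to $(J,J)$ with east and north steps. Divide the first $TB$ steps into $T$ blocks of length $B$. If the $k$-th step of block $t$ goes north from height $z$, let it cost
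$$(2k-1)\rho_t^2+2(z-k+1)\delta_t-2\tau\rho_t.$$
All other steps cost zero. Let $d_t$ be the number of north steps in block $t$. Every $d$ occurs, because $TB\le J$.

Given $d$, the heights of the north steps in each block are fixed. Since $\rho_t^2>\delta_t$, it is cheapest to put these steps first in their block. Then $z-k+1=\sum_{u<t}d_u$, and the path costs $Q_\tau(d)$.

Finally, staircases are exactly the sets of cells to the right of such paths. Give each cell the cost of the north step on its left side minus the cost of the north step on its right side. North steps at abscissa $J$ cost zero, so each staircase has the cost of its path. A step cost has constant term of absolute value at most $2BR^{2r-2}$ and slope in $[-2R^{r-1},0]$. This gives the bounds on $a_c$ and $s_c$. ∎

With $B=2^r$, the path problem in this proof has $O(16^r)$ vertices, more than $2^{r^2}$ pieces, and coefficients of $O(r^2)$ bits. This is the improvement of [7] mentioned above. The order of the bit length is optimal, because different pieces need different integer slopes.

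### 3.2 Regions with Prescribed Statistics

In the rest of Section 3, we assume that $\mathcal M\ne\{1\}$. By symmetry, let $h\in\mathcal M$. Let $D$ be the largest degree in $\mathcal M$.

**Lemma 3.** *There is $\varepsilon>0$, depending only on $D$, such that the following holds for all large integers $\sigma$. For any integers $K_{ij}$, $i+j\le D$, with $|K_{ij}|\le\varepsilon\sigma^{2+i+j}$, there is a function $\psi:\{0,\dots,\sigma-1\}^2\to\mathbb Z$ with $|\psi|\le2^D$ and*
$$\sum_{\xi,\eta}\psi(\xi,\eta)\binom\xi i\binom\eta j=K_{ij}\qquad(i+j\le D).\tag{4}$$

*Proof.* Let $\gamma=\lfloor\sigma/(2D)\rfloor$ and $e=i+j$. Take $i$ finite differences in $\xi$ and $j$ in $\eta$, with steps $z_1,\dots,z_e\in\{1,\dots,\gamma\}$, at a base point in $[0,\sigma/2)^2$. Call the coefficient array of this operator a *stencil*. It is supported in the square, and its entries are integers with absolute sum at most $2^D$.

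Adding the stencil to $\psi$ adds $z_1\cdots z_e$ to the left side of equation $(i,j)$ in (4). It leaves all other equations of degree at most $e$ unchanged. It changes an equation of degree $e'>e$ by an integer of absolute value at most $2^D\sigma^{e'}$.

We satisfy the equations in order of degree by adding and subtracting stencils. By expansion in base $\gamma$, an integer $K\ge0$ is a sum of at most $K/\gamma^e+e$ products $z_1\cdots z_e$. If $P$ stencils have been used, the error in the next equation is at most $(\varepsilon\sigma^2+2^DP)\sigma^e$, so $O(\varepsilon\sigma^2+P+1)$ further stencils correct it. There are constantly many equations. Hence $O(\varepsilon\sigma^2+1)$ stencils suffice in total, wherever they are placed.

An earlier stencil overlaps a new one for at most $4^D$ of the at least $\sigma^2/4$ base points. For small $\varepsilon$, we can therefore keep all supports disjoint, and then $|\psi|\le2^D$. ∎

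**Definition 3 (Layout).** *A layout assigns disjoint, nonempty, connected pixel sets $U_c$ to the cells of $\{1,\dots,J\}^2$, such that two sets are joined by a grid edge exactly when their cells share a side. Every other pixel $i$ is called pinned and has a label $\bar x_i$. For a staircase $Y$, the labeling $x^Y$ is $1$ on $U_c$ for $c\in Y$, is $0$ on the other regions, and is $\bar x$ on the pinned pixels.*

Every grid edge that is not inside a region can be oriented $i\to j$ so that $x_i^Y\le x_j^Y$ for all staircases $Y$. Between regions, we follow Definition 2. On the remaining edges, we make a pixel pinned to $0$ the tail, or a pixel pinned to $1$ the head. Then
$$\operatorname{per}(x^Y)=\sum_{i\to j}(x_j^Y-x_i^Y)=\text{const}+\sum_{c\in Y}\pi_c,\tag{5}$$
where $\pi_c$ is the number of edges oriented into $U_c$ minus the number oriented out of it.

**Lemma 4.** *Let $J=N^{o(1)}$ and let $N$ be large. There are a number $W\le C$ with $W=\Omega(CJ^{-(2D+4)m})$, and a nonnegative integer vector $\vartheta$ with entries $N^{O(1)}$, with the following property. For any integers $s_c$ with $|s_c|\le W$, some layout satisfies*
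$$\vartheta^TH(x^Y)=\text{const}+2\sum_{c\in Y}s_c\qquad\text{for all staircases }Y.\tag{6}$$

*Proof.* Let $k=2^{D+1}$ and $\ell=k^{D+1}$. By Prouhet's theorem [15], $\{0,\dots,\ell-1\}$ splits into $k$ classes on which each polynomial of degree at most $D$ has equal sums. Let $\sigma=\lfloor N/(20\ell J^2)\rfloor$ and $\omega=\ell\sigma$.

*Frames and wires.* Give each cell a ladder-shaped *frame*. It has $6\sigma+1$ horizontal bars $\{|h|\le\omega\}$, one on every third row, joined by vertical sides at $h=\pm\omega$. It thus has $6\sigma$ gaps, each two rows high. Stack the frames $20\sigma$ rows apart, starting at $v=1$, in snake order: the first row of cells from left to right, the second from right to left, and so on.

Join consecutive frames of a cell row by a vertical wire of pixels at $h=0$. Between cell rows $j$ and $j+1$, the $a$-th last frame of row $j$ must be joined to the $a$-th frame of row $j+1$. These pairs are nested. Join their bottom bars by a wire that runs horizontally to $|h|=\omega+2a$, then vertically, and then back. Use the right side for even $j$ and the left side for odd $j$.

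No two wires touch, and each wire touches only its two frames. Assign it to the earlier one. Each $U_c$ will consist of its frame, its wires, and some pixels in the gaps of its frame. Every such choice satisfies Definition 3 and avoids the image border.

*Adjusting the moments.* In each of the first $\sigma$ gaps, divide the pixels $-\omega/2\le h<\omega/2$ of the lower row into $\sigma$ runs of length $\ell$. Run $(\xi,\eta)$ starts at $(h_0+\ell\xi,\ v_0+3\eta)$, where $h_0,v_0$ depend on the frame. Given $\psi$ as in Lemma 3, put the first $2^D+\psi(\xi,\eta)$ Prouhet classes of this run into $U_c$.

For a polynomial $p$ of degree at most $D$, let $p(U_c)$ denote its sum over $U_c$. Compared with $\psi=0$, this sum changes by $\sum_{\xi,\eta}\psi(\xi,\eta)\,\mathcal Tp(\xi,\eta)$, where
$$\mathcal Tp(\xi,\eta)=\frac1k\sum_{a=0}^{\ell-1}p(h_0+\ell\xi+a,\ v_0+3\eta).$$
The map $\mathcal T$ is an integer translation followed by a fixed rational linear map that preserves degrees and is therefore invertible. So in $\mathcal T^{-1}\big[\binom\xi i\binom\eta j\big]$, the coefficient of a monomial of degree $e$ is $O(N^{i+j-e})$. It also lies in $\kappa^{-1}\mathbb Z$, for a positive integer $\kappa$ that depends only on $D$.

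List $\mathcal M$ as $p_1,\dots,p_{m'}$ with $p_1=1$ and $p_{m'}=h$, and let $e_l=\deg p_l$. Let $A$ be the largest multiple of $\kappa$ not exceeding $\varepsilon'\sigma^2(\sigma/N)^D$, for a small constant $\varepsilon'\le1$. Then $A=\Theta(N^2J^{-2D-4})=N^{2-o(1)}$.

Given integers $z_l$ with $|z_l|\le AN^{e_l}$, let $\Lambda$ be the linear functional that is $\kappa z_l$ on $p_l$ and zero on the other monomials. The numbers
$$K_{ij}=\Lambda\Big(\mathcal T^{-1}\Big[\tbinom\xi i\tbinom\eta j\Big]\Big)$$
are integers of size $O(AN^{i+j})$. For small $\varepsilon'$, Lemma 3 applies to them. The resulting $\psi$ changes each $p_l(U_c)$ by exactly $\kappa z_l$.

*Encoding an integer.* Define
$$\theta_1=1,\qquad\theta_{l+1}=\theta_lAN^{e_l},\qquad\Pi=\theta_{m'+1},\qquad w=\sum_{l\le m'}\theta_lp_l.$$
We claim that $w(U_c)$ can be made equal to any integer $K$ with $|K|\le\Pi/2$.

Start with $\psi=0$. Since $w\equiv1\pmod\kappa$ at every pixel, adding fewer than $\kappa$ pixels of gap $\sigma+1$ makes $w(U_c)\equiv K\pmod\kappa$. At this point, the sum of $h$ over $U_c$ is $O(N^2)$ in absolute value. Indeed, the frame is symmetric, each row of runs contributes $-\omega/4$, and there are $O(N)$ other pixels. Therefore
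$$|w(U_c)|\le\sum_{l<m'}\theta_lN^{2+e_l}+O(\theta_{m'}N^2)=O(\theta_{m'}N^2)=O(\Pi N/A),$$
which is at most $\Pi/2$ for large $N$. Mixed-radix expansion now gives $(K-w(U_c))/\kappa=\sum_lz_l\theta_l$ with $|z_l|\le AN^{e_l}$. The preceding step proves the claim.

If there is no boundary constraint, take $W=\Pi/4$ and $\vartheta=2(\theta_1,\dots,\theta_{m'})$. Make $w(U_c)=s_c$ and pin all other pixels to $0$. This gives (6).

*Adjusting the boundary length.* Call the pixels with $|h|\le\omega-2$ in the last $5\sigma-1$ gaps of a frame its *switches*. There are $Z=(5\sigma-1)(4\omega-6)$ of them. Each has exactly one neighbour in $U_c$ and none in any other region.

If all pinned labels are $0$, then $\pi_c=Z+Z'$ with
$$-4\le Z'\le16\omega(\sigma+1)+O(N)\le Z.$$
Here at most four edges lead to other regions. The term $16\omega(\sigma+1)$ bounds the edges at pixels of the first $\sigma+1$ gaps, and $O(N)$ covers the gap ends, the outside of the frame and the wires.

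The number $\pi_c$ is even, because all pixels of $U_c$ have degree four. Pinning one switch to $1$ lowers $\pi_c$ by $2$ and changes no region. Since $Z+Z'\ge2A$ and $Z'-Z\le0$, we can give $\pi_c$ any even value in $[0,2A]$.

With the boundary constraint, take $W=A\Pi/4$ and $\vartheta=(2A\theta_1,\dots,2A\theta_{m'},1)$. Write $s_c=As'+s''$ with $0\le s''<A$, so that $|s'|\le\Pi/2$. Make $w(U_c)=s'$, and then make $\pi_c=2s''$. Equation (5) gives (6).

In both cases $W=\frac14(A/N^2)^mC$, as required. ∎

### 3.3 The Image

**Theorem 1.** *Fix a constraint family with $\mathcal M\ne\{1\}$, with or without the boundary length. There is a constant $c_0$ such that, for all large $N$ and all $q\ge n^{c_0}$, some energy (1) has*
$$|\chi_g|\ \ge\ C\cdot2^{-O((\log n)^{2/3})}.$$
*The function $g$ has this many pieces already on one line segment in $S$. For such $q$, the maxima of $|\chi_g|$ and of $|\mathcal V_g|+|\chi_g|$ over the energies (1) are both $C^{1-o(1)}$.*

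*Proof.* Let $J=2^{\lceil(\log_2N)^{2/3}\rceil}$ and $R=4J$, and take $W$ and $\vartheta$ from Lemma 4. Let $r$ be the largest integer with $2R^{r-1}\le W$. Then $1\le r=O((\log N)^{1/3})$, so $B=J/2^r$ is a positive integer for large $N$. Take $a_c,s_c$ from Lemma 2, and a layout satisfying (6). Define
$$\Phi(x)=\operatorname{per}(x)-\sum_{i\to j}(x_j-x_i)+\sum_{i\text{ pinned}}|x_i-\bar x_i|.$$
An oriented edge contributes $2x_i(1-x_j)$ to $\Phi$, and an edge inside a region contributes $|x_i-x_j|$. So $\Phi$ takes nonnegative integer values, and it vanishes exactly on the labelings $x^Y$ of staircases.

Choose a pixel $i_c$ in each $U_c$, and let
$$f(x)=2\sum_ca_cx_{i_c}+\beta\,\Phi(x).$$
Consider the segment $\lambda=\tau\vartheta$, $0\le\tau\le R^r$. Its multipliers are nonnegative, so it lies in $S$. On it, the terms of $L$ other than $\beta\Phi$ are bounded by $N^{O(1)}$. An even $\beta=N^{O(1)}$ therefore forces $\Phi=0$ at every minimizer.

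By (6), $g(\tau\vartheta)$ is then an affine function of $\tau$ plus twice the function (2). Its number of pieces is at least
$$B^r=R^r\,2^{-r^2-2r}>\tfrac12W\,2^{-r^2-2r}=C\cdot2^{-O((\log N)^{2/3})}.$$
On $S$, the function $g$ is the minimum of its $|\chi_g|$ facet functions, so $|\chi_g|$ is at least this number.

It remains to put $f$ in the form (1). Up to a constant, $f(x)=\sum_iu_ix_i+\beta\operatorname{per}(x)$ for even integers $u_i$ of size $N^{O(1)}$. Choose $c_0$ so that $n^{c_0}$ exceeds $\beta$ and all $|u_i|$. For even $q$, set $I_i=(q-u_i)/2$. For odd $q$, set $I_i=(q-1-u_i)/2$, which only shifts the size multiplier by one.

The matching upper bounds are in Lemma 1. ∎

## 4 Images with Few Grey Levels

We now take $H(x)=(\sum_ix_i,\ \operatorname{per}(x))$, as in the experiment of [10], and allow every $q$. Here the bounds of Lemma 1 are sharp up to a constant factor.

**Theorem 2.** *For the size and boundary constraints, all large $N$, all $q\ge1$ and all $\beta\in\{0,\dots,q\}$, the maximum of $|\chi_g|$ over all images is*
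$$\Theta\big(n^{3/2}\min\{q,n\}^{1/2}\big),$$
*with absolute constants. The same holds for $|\mathcal V_g|+|\chi_g|$.*

*Proof.* Lemma 1 with $C=n^2$ gives the upper bound on $|\chi_g|$. Euler's formula gives $|\mathcal V_g|=O(|\chi_g|)$.

For the lower bound, write
$$\frac{L(x,\lambda)}{2q}=\sum_i\Big(\alpha-\frac{I_i}q\Big)x_i+\mu\operatorname{per}(x),\qquad\alpha=\frac{q+\lambda_1}{2q},\quad\mu=\frac{\beta+\lambda_2}{2q}.\tag{7}$$
We work in the window $\mathcal W$ given by $0.45<\alpha<0.55$ and $100<\mu<110$. We build independent strips, each of which changes its label across one line in $\mathcal W$.

*Pinning.* Call intensity $q$ white and intensity $0$ black. In $\mathcal W$, every minimizer is $1$ on each white $1000\times1000$ square. To see this, suppose that $k>0$ pixels of the square have label $0$, and relabel them. The number of label changes in a row or column can grow only if its whole part in the square was $0$, and then it grows by at most $2$. So $\operatorname{per}$ grows by at most $4k/1000$, and (7) changes by at most $(0.44-0.45)k<0$. In the same way, every minimizer is $0$ on each black square of that size.

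*Strips.* Let $t=10^5$. For integers $s\ge1$, $0\le p\le s$ and $0\le w\le1000qs$, a *strip* has $t$ identical rows and $a=1000s+400$ columns. It consists of two white *caps* of 200 columns, with a *body* of $1000s$ columns between them. Column $j$ of the body has intensity
$$\Big\lfloor\frac{jw}{1000s}\Big\rfloor-\Big\lfloor\frac{(j-1)w}{1000s}\Big\rfloor.$$
Divide the body into $s$ groups of 1000 columns. If $\lfloor jp/s\rfloor>\lfloor(j-1)p/s\rfloor$, put a white $1000\times1000$ square directly above group $j$ and another directly below it. The rest of the image is black, with a margin of 1000 pixels around each such arrangement. All pixels outside the strips are then pinned, and the strips are independent.

If a column of a strip contains a label different from the common label above and below it, that column has at least two label changes. Spread this cost evenly over the $t$ rows. Relative to the all-zero labeling, the cost (7) of a labeling of the strip is then at least the sum, over its rows $y$, of
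$$e(y)=\sum_{j=1}^au_jy_j+2\mu\cdot\#\{\text{runs of ones in }y\},\qquad u_j=\alpha-\frac{I_j}q\pm\frac{2\mu}t.$$
The minus sign applies between white squares. Equality holds for the two constant labelings. The *line* of the strip is given by
$$e(\mathbf1)=a\alpha+\mu\Big(2+\frac{2(a-2000p)}t\Big)-400-\frac wq=0.\tag{8}$$

We claim that $e(y)\ge0$ for all $y$ at each point of this line in $\mathcal W$. On a cap, all $u_j$ are negative, and their sum lies in $(-110,-89)$. By (8), the sum over the body exceeds $178-220=-42$. The sum over an interval of the body differs from its proportional share by less than $1/q+1000\cdot4\mu/t<6$, so it exceeds $-48$. Hence a run that does not meet both caps costs more than $200-110-48>0$. A run that meets both caps costs at least $e(\mathbf1)=0$. This proves the claim.

Changing $\alpha$ by $\Delta$ changes $e(y)$ by $\Delta\sum_jy_j$. Thus, if the line stays in $\mathcal W$ for all $100<\mu<110$, the strip contributes exactly $t\min\{0,e(\mathbf1)\}$ to the minimum of (7) throughout $\mathcal W$.

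*Choice of lines.* Let $\sigma$ be a large integer. Use one strip for each triple $(s,p,w)$ such that

- $\sigma\le s\le2\sigma$, and either $p\le s/4$ (first class) or $p\ge3s/4$ (second class);
- the line (8) has $|\alpha-1/2|\le1/t$ at $\mu=105$;
- $\gcd(a,\ 400q+w)=1$.

These lines are distinct. By the last condition, the value of $\alpha$ at $\mu=0$ determines $s$ and $w$. The slope
$$\frac{d\alpha}{d\mu}=-\frac2a-\frac2t\Big(1-\frac{2000p}a\Big)$$
then determines $p$. For large $\sigma$, the slope lies in $[-3/t,-1/t]$ for the first class and in $[0,3/t]$ for the second. So every line stays in $\mathcal W$ as required. Any two lines from different classes meet in $\mathcal W$, at a point with $|\mu-105|\le2$.

For given $s$ and $p$, the second condition confines $w$ to an interval of length $2qa/t$ inside $[0,1000qs]$. By inclusion–exclusion, $2q\varphi(a)/t+O(\sqrt a)$ of its integers satisfy the third, where $\varphi$ is Euler's function. We have $\varphi(a)/a\ge\frac25(1-\sum1/l)$, where $l$ ranges over the primes other than $2$ and $5$ that divide $a$. The mean of this sum over $s$ is at most $\sum_{l\ge3}l^{-2}+o(1)<1/2$. Hence each class has $\Theta(K)$ lines, where $K=q\sigma^3$.

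*Counting the cells.* We use the argument of Beck [4]. A point lies on at most one line for each $(s,p)$, and so on $O(\sigma^2)$ lines. By the Szemerédi–Trotter theorem [14], for $j\ge2$ the number of points on at least $j$ of our $O(K)$ lines is $O(K^2/j^3+K/j)$. Summing over dyadic $j$, the number of pairs of lines that meet at a point of multiplicity at least $j_0$ is
$$O(K^2/j_0+K\sigma^2)=O\big(K^2(1/j_0+1/\sigma)\big).$$
There are $\Omega(K^2)$ pairs from different classes. So for a large constant $j_0$ and large $\sigma$, the arrangement has $\Omega(K^2)$ vertices in $\mathcal W$.

Each vertex is the lowest point, in a generic direction, of a different cell. On $\mathcal W$, the function $g/(2q)$ is an affine function plus the sum of the concave terms $t\min\{0,e(\mathbf1)\}$. Different cells therefore belong to different facets, and $|\chi_g|=\Omega(q^2\sigma^6)$.

*Size of the image.* There are $O(q\sigma^3)$ strips, each of width $O(\sigma)$ and constant height. They fit in the image when $\sigma=\lfloor\varepsilon(n/q)^{1/4}\rfloor$ for a small constant $\varepsilon$. This $\sigma$ is large enough if $q\le\varepsilon_1n$ for a small constant $\varepsilon_1$, and then $|\chi_g|=\Omega(q^{1/2}n^{3/2})$.

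For larger $q$, use the image built for $\lfloor\varepsilon_1n\rfloor$. Changing $q$ in (1) while keeping $I$ only shifts $\lambda_1$, so this image has $\Omega(n^2)$ facets. ∎

The case $q=n$ shows that there are $\Theta(n^2)$ possible pairs of size and boundary length. For every 8-bit image, the facets account for only an $O(n^{-1/2})$ fraction of them. The density observed in the experiments of [11] thus cannot persist for facets as the resolution grows at a fixed bit depth.

Our lower bounds concern worst-case images, and their constants are large. We have not determined whether the factor $n^{o(1)}$ in Theorem 1 can be removed, nor the exact order for moment constraints at a fixed bit depth.

## References

[1] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50, 2022.

[2] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the AMS*, 106, 1963.

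[3] I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312, 1998.

[4] J. Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. *Combinatorica*, 3, 1983.

[5] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983. See also her PhD thesis, University of Michigan, 1983.

[6] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18, 1989.

[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019.

[8] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24, 1926.

[9] M. Klodt and D. Cremers. A convex framework for image segmentation with moment constraints. In *ICCV*, 2011.

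[10] Y. Lim, K. Jung, and P. Kohli. Constrained discrete optimization via dual space search. In *NIPS Workshop on Discrete Optimization in Machine Learning*, 2011.

[11] Y. Lim, K. Jung, and P. Kohli. Multi-dimensional parametric mincuts for constrained MAP inference. arXiv:1307.7793, 2013.

[12] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 2001.

[13] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. *PNAS*, 101, 2004.

[14] E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 3, 1983.

[15] E. M. Wright. Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *American Mathematical Monthly*, 66, 1959.

[16] Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.
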